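# The Price of Unknown Bandwidth in Small Cell Caching

Claude

*Autonomous unpublished manuscript*

***Abstract*—Joint routing and caching algorithms for small cell networks take the bandwidth of every base station as input. Caches, however, are filled before that bandwidth is observed. We ask how many locally served requests a placement must lose for this reason, if the routing may still adapt. Let $R$ be the largest ratio of actual to nominal bandwidth divided by the smallest. We prove that every network has one placement whose loss factor is at most $(\sqrt R+\ln R+6)/2$ for all positive bandwidth vectors simultaneously. For every fixed $\eta>0$, a deterministic algorithm comes within a factor $1+\eta$ of this bound, in time polynomial in the network size, the number of requests and the nominal bandwidths. For general coverage sets, no method can guarantee a loss below $(\sqrt R+1)/2$, even if it knows the bandwidth range. When the range is known, this value is attained exactly for splittable files, and in the limit of large caches and small per-file demands for unsplittable files. In the latter regime, the ratio $1-1/e$ available for known bandwidths can be approached efficiently whenever $R\le e/(e-1)$.**

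***Index Terms*—Caching and routing algorithms, max-min fairness, robust optimization, small cell networks.**

## I. Introduction

Small cell base stations (SBSs) with local caches relieve the macrocell by serving nearby requests for the files they store [2]. In a congested area, an SBS can serve a request only if it has both the file and spare bandwidth. Poularakis, Iosifidis and Tassiulas [1] captured the two constraints in the *joint routing and caching for unsplittable requests* (JRC-UR) problem. They showed by example and by simulation that placements which disregard bandwidth can be inefficient.

### A. Motivation

The remedy in [1] is to optimize the placement for the given bandwidths. Yet caching and routing are decided at different times. Files are loaded off-peak, while the number of requests that an SBS can serve at the peak depends on later channel conditions, interference and competing traffic. The routing can respond to these conditions, but the placement cannot.

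This raises a question that the examples of [1] do not settle. They show that *some* placements chosen without the bandwidths are poor. *How good is the best such placement?*

For known bandwidths, a fraction $1-1/e$ of the optimum can be served in polynomial time [3]. If each bandwidth is known only within a factor $R$, scaling this guarantee gives $(1-1/e)/R$. To our knowledge, the best achievable dependence on $R$ has not been studied. We show that the right fraction is asymptotically $2/\sqrt R$.

### B. Methodology and Contributions

We replace the unknown bandwidths by a fairness requirement: the placement should let the SBSs share the requests in a max-min fair way. In such a placement, a lightly loaded SBS can reach few requests beyond those already held by lightly loaded SBSs. Averaging this property over a random load threshold bounds the optimum for every bandwidth vector at once.

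Our contributions are the following.

- *One placement for all bandwidths.* For arbitrary coverage sets and cache sizes, a max-min fair placement loses a factor of at most $(\sqrt R+\ln R+6)/2$. It depends neither on $R$ nor on the overall level of the bandwidths (Theorem 1).
- *An algorithm.* For fixed $\eta>0$, local search attains this bound within a factor $1+\eta$ in polynomial time, with demands and nominal bandwidths written in unary (Theorem 2).
- *Known ranges.* If the range of each bandwidth is known, a fraction $2/(1+\sqrt R)$ can be guaranteed for splittable files. The same holds for unsplittable files in the limit of large caches and small per-file demands, where we also give an efficient algorithm with a smaller ratio (Theorems 3 and 4).
- *A matching limit.* For general coverage sets and every cache size, no placement guarantees more than $2/(1+\sqrt R)$, even with randomization and splitting (Theorem 5).

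Section II defines the problem, and Section III reduces it to max-min fairness. Section IV gives the algorithms and Section V the limit. Section VI discusses earlier work, and Section VII concludes.

## II. System Model and Problem Formulation

### A. System Model

We use the model of [1]. There are $N$ SBSs, $I$ files of unit size, and $\Lambda$ requests, which we list individually. Request $r$ asks for file $i(r)$. SBS $n$ stores at most $S_n$ files and is in range of an arbitrary set $\mathcal Q_n$ of requests. We assume that $S_n\ge1$ and $\mathcal Q_n\ne\emptyset$, since other SBSs can be deleted.

A *placement* $x$ sets $x_{ni}\in\{0,1\}$ with $\sum_i x_{ni}\le S_n$. A *bandwidth vector* $B$ of positive integers allows SBS $n$ to serve $B_n$ requests. Let $F(x,B)$ be the largest number of requests that the SBSs can serve, each from one SBS that is in range and stores the file. The remaining requests go to the macrocell. The JRC-UR optimum serves
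$$\mathrm{OPT}(B)=\max_x F(x,B)\ge1$$
requests.

A *plan* is a placement together with shares $0\le y_{nr}\le x_{n,i(r)}$, for $r\in\mathcal Q_n$, such that $\sum_n y_{nr}\le1$ for every $r$. A plan has no bandwidth constraint. Its *loads* are $\ell_n=\sum_r y_{nr}$. Scaling down the shares of overloaded SBSs and using the integrality of maximum flows gives
$$F(x,B)\ge\sum_n\min\{B_n,\ell_n\}.\tag{1}$$

In the *splittable* variant, $x_{ni}\in[0,1]$, and $F$ and $\mathrm{OPT}$ count fractional service. Inequality (1) still holds. Files are unsplittable unless we say otherwise.

### B. Motivating Example

Consider a hotspot in which $N$ SBSs with unit caches reach every user. One popular file has $M$ requests, and $N$ other files have $s$ requests each.

First let $M=N^2$ and $s=1$. With unlimited bandwidth, the optimum stores the popular file once. If every SBS turns out to have bandwidth $N$, this placement serves $2N-1$ requests, although $N^2$ could be served. Ignoring bandwidth can thus be arbitrarily costly even when all SBSs are alike.

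Next let $N=s=k^2$ and $M=k^3$. If every SBS stores the popular file and has bandwidth $k^2$, then $k^3$ requests are served instead of $k^4$. If some SBS does not store it, give that SBS bandwidth $k^3$ and the others bandwidth 1. Then fewer than $2k^2$ requests are served instead of at least $k^3$. Every placement therefore loses a factor $k/2$ in some scenario, so a guarantee must depend on how uneven the bandwidths are.

### C. Problem Formulation

The operator knows the network, the requests, and a vector $b$ of positive integer *nominal bandwidths*. For SBSs of one type, the $b_n$ are equal. The *spread* of an actual bandwidth vector is
$$R(B)=\frac{\max_n B_n/b_n}{\min_n B_n/b_n}.$$
We seek a placement $x$, chosen without $B$, whose *loss* $\mathrm{OPT}(B)/F(x,B)$ is bounded by a small function of $R(B)$. In the easier case of a *known range*, the operator is also given $R>1$ and is promised that $b\le B\le Rb$.

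Running times are measured in $\nu=N+I+\Lambda+\sum_n b_n$. We write $z^+=\max\{z,0\}$ and $\ln^+z=(\ln z)^+$.

## III. Reduction to a Max-Min Fairness Problem

The *level* of SBS $n$ in a plan is $v_n=\ell_n/b_n$. A plan is *max-min fair* if its vector of levels, sorted increasingly, is lexicographically largest among all plans. Such a plan exists because the plans form a finite union of polytopes. Its levels are positive, since each SBS could take a share $1/N$ of one request.

Define
$$\Gamma(R)=\tfrac12\left(\sqrt R+\ln R+6\right).$$

**Theorem 1:** The placement $x$ of a max-min fair plan satisfies $\mathrm{OPT}(B)\le\Gamma(R(B))\,F(x,B)$ for every bandwidth vector $B$.

The first subsection extracts a local property from fairness. The second shows that this property implies the bound.

### A. Stable Plans

For a threshold $\tau>0$, let
$$\pi_r(\tau)=1-\sum_{n:\,v_n<\tau}y_{nr}$$
be the portion of request $r$ that is unserved or is held by SBSs of level at least $\tau$. The largest total of such portions that SBS $n$ could reach is
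$$T_n(\tau)=\max_{C:\,|C|\le S_n}\ \sum_{r\in\mathcal Q_n:\ i(r)\in C}\pi_r(\tau).\tag{2}$$
A maximizing set $C$ is found by sorting the files.

**Definition 1:** For $u\ge1$, a plan with positive levels is *$u$-stable* if
$$\left(1-\frac{uv_n}{\tau}\right)T_n(\tau)\le u\ell_n\qquad\text{for all $n$ and all $\tau>0$.}\tag{3}$$

**Lemma 1:** Suppose that a plan with positive levels violates (3) at $(n,\tau)$, and let $v=v_n$. Then there is a new plan in which SBS $n$ has level $uv$. Every other SBS either keeps its load, or loses load and retains a level above $uv$. The other SBSs lose at most $ub_nv$ in total.

*Proof:* Put $f=u\ell_n/T_n(\tau)$. The violation gives $0<f<1-uv/\tau$. In particular $v<\tau$, so the shares of $n$ are not counted in $\pi_r(\tau)$.

Let $n$ release all its shares and store a maximizing set in (2). For each request in that sum, let it take a fraction $f$ of the unserved portion and of each share held at level at least $\tau$. Its new load is $fT_n(\tau)=ub_nv$, which also bounds the total taken from others. An SBS that gives up load retains level at least $(1-f)\tau>uv$. ■

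**Lemma 2:** A max-min fair plan is 1-stable.

*Proof:* A violation of (3) for $u=1$ persists for some $u>1$. Lemma 1 then removes one copy of $v$ from the multiset of levels that are at most $v$, and changes nothing else in that multiset. The sorted vector increases lexicographically, a contradiction. ■

### B. The Reduction Proof

**Lemma 3:** The placement of a $u$-stable plan has loss at most $u\,\Gamma(R(B))$ for every $B$.

*Proof:* Let $O_n$ be the set of requests that SBS $n$ serves in an optimal solution for $B$. These sets are disjoint, and $\sum_{r\in O_n}\pi_r(\tau)\le\min\{B_n,T_n(\tau)\}$. Writing $1=(1-\pi_r(\tau))+\pi_r(\tau)$ for each served request gives, for every $\tau>0$,
$$\mathrm{OPT}(B)\le\sum_{n:\,v_n<\tau}\ell_n+\sum_n\min\{B_n,T_n(\tau)\}.\tag{4}$$

Multiplying $b$ by a positive real number rescales all levels and thresholds together, so it preserves stability. We may thus assume that $\beta_n=B_n/b_n\in[1,R]$, where $R=R(B)$.

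Choose $\tau$ uniformly from $(0,L]$, where $L=2\sqrt R$. Taking expectations in (4) gives $\mathrm{OPT}(B)\le\sum_n b_nc_n$, where
$$c_n=v_n\left(1-\frac{v_n}{L}\right)^{+}+\mathbb E\min\left\{\beta_n,\frac{T_n(\tau)}{b_n}\right\}.\tag{5}$$
By (1), it suffices to prove that $c_n\le u\,\Gamma(R)\min\{\beta_n,v_n\}$.

If $v_n\ge\beta_n$, then $c_n\le L/4+\beta_n\le(\sqrt R/2+1)\beta_n$, as required.

Suppose that $v_n<\beta_n$, and put $h=uv_n$. We must show that $c_n\le\Gamma(R)h$. The first term of (5) is at most $h$. If $h\ge L$, the second is at most $R\le h\sqrt R/2$, and we are done.

Otherwise let $z=h/L<1$. For $s>0$, stability gives $T_n(h+s)/b_n\le h+h^2/s$. For $\tau\le h$, we use $\beta_n\le R$. The second term of (5) is therefore at most
$$\frac{Rh}{L}+h+\frac1L\int_0^L\min\left\{R,\frac{h^2}{s}\right\}ds\ \le\ h\left[\frac{\sqrt R}{2}+1+z\left(1+\ln^+\frac{\sqrt R}{2z^2}\right)\right].$$
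The last summand in the brackets is at most
$$\tfrac12\ln R+z\left(1+\ln^+\frac1{2z^2}\right)\le\tfrac12\ln R+1.$$
To check the final inequality, note that the function of $z$ equals $z$ on $[1/\sqrt2,1]$, while its maximum on $(0,1/\sqrt2]$ is $\sqrt{2/e}<1$. Adding the two terms of (5) gives $c_n\le h(\sqrt R/2+\tfrac12\ln R+3)=\Gamma(R)h$. ■

Lemmas 2 and 3 prove Theorem 1. In particular, if all bandwidths differ from their nominal values by the same unknown factor, the loss is at most $3.5$, whatever that factor is.

## IV. Approximation Algorithms

### A. An Algorithm for All Bandwidth Vectors

Lemma 3 needs only approximate stability, so we need not compute a max-min fair plan. We reach stability by local search, using a steep $\alpha$-fairness objective [9] as the potential.

**Theorem 2:** For $0<\eta\le1$, a placement with loss at most $(1+\eta)\Gamma(R(B))$ for every $B$ can be computed deterministically in time $\nu^{O(\eta^{-1}\log(2/\eta))}$.

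*Proof:* We may assume that $1/\eta$ is an integer. Let $u=1+\eta$, and choose an integer $q=O(\eta^{-1}\log(2/\eta))$ with $u^q\ge2(q+1)$. Start with a plan in which each SBS holds a share $1/N$ of one request. While (3) is violated, apply Lemma 1.

A violation can be found in polynomial time. The function $T_n$ is constant on each interval $(v,v']$ between consecutive levels, and also above the largest level. The factor $1-uv_n/\tau$ increases with $\tau$. It is thus enough to test the current levels and the limit $\tau\to\infty$.

To count the steps, consider
$$\Phi=\sum_n b_nv_n^{-q}.$$
Initially $\Phi\le\nu^{2q+1}$. Suppose that SBS $n$ moves from level $v$ to level $uv$. Its term falls from $b_nv^{-q}$ to $b_n(uv)^{-q}$. The SBSs that lose load stay above level $uv$, where each lost unit raises $\Phi$ by at most $q(uv)^{-q-1}$. They lose at most $ub_nv$ units. Hence $\Phi$ falls by at least
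$$b_nv^{-q}\left(1-(q+1)u^{-q}\right)\ge\tfrac12\Lambda^{-q},$$
because $b_n\ge1$ and $v\le\Lambda$.

To keep the numbers short, round the shares down to multiples of $\nu^{-cq}$ after each step. Since $\Phi\le\nu^{2q+1}$, all levels are at least $\nu^{-3}$. For a large enough absolute constant $c$, the rounding therefore raises $\Phi$ by at most $\Lambda^{-q}/4$.

The search stops within $4\nu^{3q+1}$ steps at a $u$-stable plan, and Lemma 3 applies. ■

### B. The Case of a Known Range

Assume now that $b\le B\le Rb$ for a given $R>1$. We can then tune the fairness objective to $R$. The only subroutine we need solves a caching problem *without bandwidth constraints*:

> Given weights $w_n\ge0$, find a plan that maximizes $\sum_n w_n\ell_n$.

A *$\gamma$-oracle* returns a plan with at least $\gamma$ times the maximum. For splittable files, linear programming gives $\gamma=1$. For unsplittable files, each request contributes the largest weight of an SBS that can serve it. This is a weighted coverage function, with one element for each request and each distinct weight. Pipage rounding maximizes such a function under partition constraints within a factor $1-1/e$ in polynomial time [11].

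For $0<\gamma\le1$ and $R>1$ with $\gamma R\ge1$, define
$$\rho=\rho_\gamma(R)=\frac{2\sqrt{\gamma R}-1-\gamma}{R-1}>0.$$
Then $\rho_1(R)=2/(1+\sqrt R)$, and $\rho_\gamma(1/\gamma)=\gamma$ for $\gamma<1$. The identities
$$(\gamma-\rho)(R-1)=(\sqrt{\gamma R}-1)^2,\qquad(1-\rho)(R-1)=(\sqrt R-\sqrt\gamma)^2\tag{6}$$
show that $\rho\le\gamma$ and $\rho<1$. We give an SBS of level $v$ the weight
$$w(v)=\begin{cases}\rho/\gamma,&v\le\gamma/\rho,\\[2pt](1-\rho)/(v-\gamma),&v>\gamma/\rho.\end{cases}$$
This function is nonincreasing, at most 1, and Lipschitz with constant $\kappa=1/(1-\rho)$.

**Lemma 4:** For $v\ge0$, $\beta\in[1,R]$ and $v^*\in[0,\beta]$,
$$\min\{\beta,v\}-\rho v^*\ge w(v)(v-\gamma v^*).\tag{7}$$

*Proof:* If $v\le\gamma/\rho$, then (7) reduces to $\min\{\beta,v\}\ge\rho v/\gamma$. This holds because $\rho v/\gamma\le\min\{1,v\}$.

Let $v>\gamma/\rho\ge1$. Since $\gamma w(v)\le\rho$, the left side minus the right side is smallest at $v^*=\beta$. This difference is then concave in $\beta$, so it suffices to check $\beta=1$ and $\beta=R$.

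At $\beta=1$, both sides equal $1-\rho$. At $\beta=R$, put $s=v-\gamma>0$. The right side is $(1-\rho)(1-\gamma(R-1)/s)$. If $v\ge R$, the left side is $(1-\rho)R$, which is larger. If $v<R$, then by (6) the difference is
$$s+\frac{c^2}{s}-2c\ge0,\qquad\text{where }c=\sqrt{\gamma R}-\gamma.\quad■$$

**Lemma 5:** Fix $\gamma$ and $R$ as above, and let $0<\varepsilon\le1$. With $O(\kappa\Lambda^3/\varepsilon^2)$ calls to a $\gamma$-oracle, one can find a convex combination of plans whose average loads $\ell$ satisfy
$$\sum_n\min\{B_n,\ell_n\}\ge\rho_\gamma(R)\,\mathrm{OPT}(B)-\varepsilon\qquad\text{whenever }b\le B\le Rb.\tag{8}$$
For $\gamma=1$, a combination satisfying (8) with $\varepsilon=0$ exists.

*Proof:* We apply the Frank–Wolfe method [10] to
$$\Psi(\ell)=\sum_n b_n\int_0^{\ell_n/b_n}w(v)\,dv,$$
whose values on combinations of plans lie in $[0,\Lambda]$. Start from $\ell=0$. Call the oracle with $w_n=w(\ell_n/b_n)$, and let $\ell'$ be the loads it returns. Stop if $\sum_nw_n(\ell'_n-\ell_n)\le\varepsilon$. Otherwise replace $\ell$ by $(1-\theta)\ell+\theta\ell'$, where $\theta=\varepsilon/(2\kappa\Lambda^2)$.

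Since $\|\ell'-\ell\|_2^2\le2\Lambda^2$ and $b_n\ge1$, each step raises $\Psi$ by at least $\theta\varepsilon-\kappa\theta^2\Lambda^2=\varepsilon^2/(4\kappa\Lambda^2)$. This bounds the number of calls.

Let $\ell^*\le B$ be the loads of an optimal solution for $B$. At termination, $\sum_nw_n(\ell_n-\gamma\ell_n^*)\ge-\varepsilon$. Apply Lemma 4 with $v=\ell_n/b_n$, $\beta=B_n/b_n$ and $v^*=\ell_n^*/b_n$. Multiplying by $b_n$ and summing gives (8).

For the last claim, take a maximizer of $\Psi$ over the convex hull of the load vectors. Its first-order condition gives $\sum_nw_n(\ell_n-\ell^*_n)\ge0$. ■

**Theorem 3:** For splittable files and a known range $R>1$, some placement satisfies
$$F(x,B)\ge\frac{2}{1+\sqrt R}\,\mathrm{OPT}(B)\qquad\text{whenever }b\le B\le Rb.$$
For fixed $R$, this ratio can be attained within $\varepsilon$ in time polynomial in $\nu$ and $1/\varepsilon$.

*Proof:* A convex combination of splittable plans is a splittable plan. Apply Lemma 5 with $\gamma=1$, and use (1) and $\mathrm{OPT}(B)\ge1$. ■

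For unsplittable files, the combination must be turned into one placement. This is possible when no single file matters much.

**Definition 2:** A network is *$\delta$-fine* if, for every SBS $n$, we have $S_n\ge1/\delta$ and no file has more than $\delta b_n$ requests in $\mathcal Q_n$.

**Theorem 4:** Consider a $\delta$-fine network with a known range $R>1$, and suppose that $\zeta=4R\sqrt\delta<1$.

(a) Some placement serves at least $(1-\zeta)\frac{2}{1+\sqrt R}\mathrm{OPT}(B)$ requests for every $B$ in the range.

(b) Let $\gamma=1-1/e$. Put $\bar\rho=\gamma$ if $R\le1/\gamma$, and $\bar\rho=\rho_\gamma(R)$ otherwise. For fixed $R$, a placement that serves at least $((1-\zeta)\bar\rho-\varepsilon)\mathrm{OPT}(B)$ requests for every $B$ in the range can be found in expected time polynomial in $\nu$ and $1/\varepsilon$.

*Proof:* Take the combination from Lemma 5. For (a), use $\gamma=1$ and $\varepsilon=0$. For (b), use pipage rounding as the oracle and the range $\max\{R,1/\gamma\}$. Scale down the shares of each SBS, in all plans of the combination, so that $\ell_n\le Rb_n$. This preserves (8) for $B\le Rb$.

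Independently for each file, draw one plan from the combination. Store that file and share its requests as the drawn plan does. Let $X_{ni}$ indicate that SBS $n$ stores file $i$, and let $Z_{ni}\in[0,\delta b_n]$ be its load from that file. The sums $X_n=\sum_iX_{ni}$ and $Z_n=\sum_iZ_{ni}$ satisfy
$$\mathbb EX_n\le S_n,\qquad\operatorname{Var}X_n\le S_n,\qquad\mathbb EZ_n=\ell_n,\qquad\operatorname{Var}Z_n\le\delta b_n\ell_n.$$

*Storage.* If $X_n>S_n$, evict the $X_n-S_n$ files of smallest load. The evicted load $E_n$ is at most $Z_n(X_n-S_n)^+/S_n$. For each $i$, we have $X_n\le1+\sum_{i'\ne i}X_{ni'}$, and this sum is independent of $Z_{ni}$. Therefore
$$\mathbb EE_n\le\ell_n\frac{1+\sqrt{S_n}}{S_n}\le2\sqrt\delta\,\ell_n.$$

*Load fluctuations.* Define
$$D_n=\max_{t\in[b_n,Rb_n]}\left(\min\{t,\ell_n\}-\min\{t,Z_n\}\right).$$
If $\ell_n>b_n/2$, then $\mathbb ED_n\le\mathbb E|Z_n-\ell_n|\le\sqrt{2\delta}\,\ell_n$. If $\ell_n\le b_n/2$, then
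$$D_n=\ell_n-Z_n+(Z_n-b_n)^+\le\ell_n-Z_n+\frac{(Z_n-\ell_n)^2}{4(b_n-\ell_n)},$$
so $\mathbb ED_n\le\delta\ell_n/2$.

*All bandwidths at once.* Put $Y=\sum_n(E_n+D_n)$, which does not depend on $B$. By (1), the placement left after eviction satisfies
$$F(x,B)\ge\sum_n\min\{B_n,\ell_n\}-Y$$
throughout the range. Since $\ell_n\le R\min\{b_n,\ell_n\}$,
$$\mathbb EY\le4\sqrt\delta\sum_n\ell_n\le Y_0,\qquad\text{where }Y_0=\zeta\sum_n\min\{b_n,\ell_n\}\le\zeta\sum_n\min\{B_n,\ell_n\}.$$
An outcome with $Y\le Y_0$, together with (8), proves (a).

For (b), note that $-\Lambda\le Y\le2\Lambda$. Markov's inequality applied to $Y+\Lambda$ shows that $Y\le Y_0+\varepsilon$ with probability at least $\varepsilon/(4\Lambda)$. We repeat the sampling until this holds. Then $F(x,B)\ge(1-\zeta)\bar\rho\,\mathrm{OPT}(B)-2\varepsilon$. Halving $\varepsilon$ and using $\mathrm{OPT}(B)\ge1$ completes the proof. ■

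## V. Performance Limits

### A. A Matching Bound

We construct a network in which each SBS has many equivalent choices. Once the fast SBSs are revealed, almost all their choices turn out to lead to a small common set of requests. The idea of hiding an uncontested choice among contested ones comes from lower bounds for oblivious load balancing [5]. Here it must be calibrated against the service that the slow SBSs still provide.

**Theorem 5:** For every $R>1$, $\varepsilon>0$ and integer $S\ge1$, there is a network with caches of size $S$ and equal nominal bandwidths that has the following property. For every randomized placement, splittable or not, some fixed $B$ with $b\le B\le Rb$ gives
$$\mathbb E\,F(x,B)\le\left(\frac{2}{1+\sqrt R}+\varepsilon\right)\mathrm{OPT}(B),$$
where $\mathrm{OPT}$ is the unsplittable optimum. The network is $\delta$-fine if $S\ge R/\delta$.

*Proof:* By decreasing $R$ slightly, we may assume that it is rational. Choose the common nominal bandwidth $b_0$ so that $b_0/S$ and $Rb_0/S$ are integers. For a large integer $m$, put $a=\lceil m/(1+\sqrt R)\rceil$ and $p=a/m$.

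*The network.* For each $a$-element subset $U$ of $\{1,\dots,m\}$, create $m$ SBSs of type $U$. Thus $N=m\binom ma$. Each SBS has $S$ *private* files, each with $b_0/S$ requests that only this SBS can reach.

For each $(a-1)$-element subset $V$ and each $k\notin V$, create a *block* $(V,k)$. It consists of $S$ new files with $Rb_0/S$ requests each. These requests are in range of exactly the SBSs whose type contains $V$. There are $a\binom ma=pN$ blocks. No file has more than $Rb_0/S$ requests, which gives the claim about fineness.

In scenario $j\in\{1,\dots,m\}$, the $pN$ SBSs whose type contains $j$ are *fast* and have bandwidth $Rb_0$. The others are *slow* and have bandwidth $b_0$. Call this vector $B^j$.

*The optimum.* Assign block $(V,k)$ to type $V\cup\{j\}$ if $j\notin V$, and to type $V\cup\{k\}$ otherwise. Each fast type receives $m-a+1$ blocks by the first rule and $a-1$ by the second, hence one block per SBS. The slow SBSs store their private files. All bandwidth is used, so
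$$\mathrm{OPT}(B^j)=Nb_0\left(1+(R-1)p\right).\tag{9}$$

*A fixed placement.* Let $x$ be any splittable placement. In scenario $j$, call block $(V,k)$ *contested* if $j\in V$. There are $pN(a-1)/m\le p^2N$ contested blocks. Let $h_j$ be the total storage that the fast SBSs devote to contested blocks in their range. Let $e_j$ be the storage that they devote to the other blocks in their range.

The slow SBSs serve at most $(1-p)Nb_0$ requests. The fast SBSs have at most $pNS-h_j$ storage left for private files, so they serve at most
$$\frac{Rb_0}{S}\left(\min\{h_j,p^2NS\}+e_j\right)+\frac{b_0}{S}(pNS-h_j)\le Nb_0\left(p+(R-1)p^2\right)+\frac{Rb_0}{S}e_j.$$

Storage that an SBS of type $U$ devotes to a block $(V,k)$ with $V\subset U$ counts in $e_j$ only when $U\setminus V=\{j\}$. Hence $\sum_je_j\le NS$. Together with (9), this gives
$$\frac1m\sum_{j=1}^m\frac{F(x,B^j)}{\mathrm{OPT}(B^j)}\le\frac{1+(R-1)p^2+R/m}{1+(R-1)p}.$$
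The same bound holds in expectation for a randomized placement, so it holds for some fixed $j$. As $m\to\infty$, we have $p\to1/(1+\sqrt R)$, and the right side tends to $2/(1+\sqrt R)$. ■

**Corollary 1:** Consider the best fraction of the optimum that can be guaranteed over networks with general coverage sets and a known range $R$.

1. For splittable files, it is exactly $2/(1+\sqrt R)$.
2. For unsplittable files in $\delta$-fine networks, it tends to $2/(1+\sqrt R)$ as $\delta\to0$.
3. For unsplittable files and any cache size, it is $(2-o(1))/\sqrt R$ as $R\to\infty$. A placement that does not know the range attains this.

*Proof:* Combine Theorem 5 with Theorems 3, 4(a) and 1, respectively. ■

### B. A Closer Look at the Ratios

Table I evaluates the bounds. These are worst-case values of the formulas, in the limits $\delta,\varepsilon,\eta\to0$.

**TABLE I. Fraction of $\mathrm{OPT}(B)$ Served**

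| $R$ | 1.5 | 2 | 4 | 16 | 100 |
|---|---|---|---|---|---|
| Scaling the guarantee of [3] (known range) | 0.421 | 0.316 | 0.158 | 0.040 | 0.006 |
| Theorem 2 (any network, unknown range) | 0.262 | 0.247 | 0.213 | 0.157 | 0.097 |
| Theorem 4(b) (fine network, known range) | 0.632 | 0.617 | 0.516 | 0.315 | 0.144 |
| Limit $2/(1+\sqrt R)$ | 0.899 | 0.828 | 0.667 | 0.400 | 0.182 |

In fine networks, every bandwidth may exceed its nominal value by an unknown amount of up to 58%, and the efficient guarantee still approaches $1-1/e$. For very large $R$, Theorem 2 overtakes Theorem 4(b), whose ratio is asymptotic to $2\sqrt{1-1/e}/\sqrt R$.

## VI. Related Work

Caching at SBSs without bandwidth constraints was studied in [2], and the model with hard bandwidths is due to [1]. Maximizing the number of served requests in that model is a separable assignment problem, for which Fleischer *et al.* [3] give the ratio $1-1/e$. Poularakis *et al.* [4] add further resource constraints, show that the objective is not submodular, and obtain bi-criteria guarantees. The algorithms in [1], [3] and [4] take the capacities as input. Other forms of uncertainty have been considered, including unreliable networks [12] and unknown file popularities [13]. Our benchmark is instead the optimum for each individual bandwidth vector.

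The closest earlier work that we know is by Awerbuch *et al.* [5]. Their clients choose servers without knowing which other clients are active. This corresponds to unit caches, one request per file, and bandwidths in $\{0,1\}$. They prove bounds that are tight in terms of the optimal throughput, and a lower bound polynomial in the network size. Our guarantees cover general caches and demands, and depend on the spread instead of the size of the instance.

The principle that one fair solution can serve many objectives goes back to work on fair flows [6], [7] and approximate majorization [8]. The simultaneous guarantees there concern symmetric functions of the loads, which here correspond to equal bandwidths. An arbitrary bandwidth vector treats the SBSs asymmetrically. Theorems 1 and 5 determine the cost of this asymmetry, including its leading constant.

## VII. Conclusion

A cache placement need not know the bandwidths to have a guarantee against the joint routing and caching optimum. A common error in all bandwidths costs only a constant factor. Errors with spread $R$ cost $(1/2+o(1))\sqrt R$ in the worst case, and one max-min fair placement achieves this for all $R$.

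Two questions remain. For small caches, an additive gap of $O(\log R)$ separates our upper and lower bounds on the loss. Also, the networks of Theorem 5 are very large and use general coverage sets. For disk-shaped coverage and deterministic placements in unit caches, Section II-B and Theorem 1 place the loss between orders $R^{1/3}$ and $R^{1/2}$, and the correct exponent is open.
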